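\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On Sharp Conditions and the Exact Worst-Case Error for the Closed Form Capacity of Diagonally Dominant Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Muroga's closed form expression bounds the capacity of a discrete memoryless channel with an invertible $n\times n$ matrix from above, but it is not always exact. Nguyen and Nguyen proved exactness under a condition that requires the minimum Gershgorin ratio of the matrix to be at least $1+(n-1)^2$. For every $n\ge3$ and $c>1$, this paper (1) finds the exact largest error of the expression over the channels whose ratio is at least $c$, and (2) shows that the expression is exact for all of them if and only if $c^{1-1/c}\ge n-1$. If the column Gershgorin radii obey the same bound as the row radii, the sharp condition becomes $c^c+1\ge(n-1)(c+1)$. We also give an error bound for strictly diagonally dominant channels that depends on the radii and the row entropies but not on $n$.
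\end{abstract}

\begin{IEEEkeywords}
Channel Capacity, Muroga's Formula, Diagonal Dominance, Convex Optimization.
\end{IEEEkeywords}

\section{Introduction}

The capacity $C$ of a discrete memoryless channel (DMC) can be approximated by the algorithm of Arimoto and Blahut \cite{arimoto}, \cite{blahut} and bounded by convex duality \cite{chiang}, but few channels have an explicit formula for it. For an invertible channel matrix $A$, Muroga \cite{muroga} solved the optimality equations with the sign constraints on the input removed; see also \cite{ash}. This gives a closed form value $U\ge C$. Equality holds exactly when the resulting input vector is nonnegative. Hayashi \cite{hayashi} built a non-iterative algorithm on this test and extended it to classical-quantum channels. The test treats one channel at a time, after the equations have been solved.

To use the formula for a whole family of channels, one needs to know in advance how much noise it tolerates and how wrong it can be otherwise. The closest work is that of Nguyen and Nguyen \cite{nguyen}. Let $A$ be a strictly diagonally dominant positive $n\times n$ channel matrix, and put $c=\min_i A_{ii}/(1-A_{ii})$ and $V=c/(c-1)$. Their Main Result 3, written in nats, states that $C=U$ if
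\begin{equation}\label{eq:old}
\left(\frac{c-1}{(n-1)^2}\right)^{1/V}\ge e^{\,nH_{\max}(A)/\sigma_{\min}(A)},
\end{equation}
where $H_{\max}(A)$ is the largest row entropy and $\sigma_{\min}(A)$ the smallest singular value. In particular, (\ref{eq:old}) requires $c\ge1+(n-1)^2$. We know of no later improvement of this condition.

This paper replaces (\ref{eq:old}) by
\begin{equation}\label{eq:new}
c^{1/V}\ge n-1,
\end{equation}
which is the best possible condition in terms of $n$ and $c$. More precisely, we prove the following for strictly diagonally dominant channel matrices, with zero entries allowed.
\begin{enumerate}
\item A closed form lower bound accompanies the upper bound $U$ (Proposition \ref{prop:1}).
\item For $n\ge3$, the largest value of $U-C$ over channels with ratio at least $c$ is zero under (\ref{eq:new}). Otherwise it equals the binary divergence $d\big(\frac1{1+c}\,\big\|\,\frac1{1+(n-1)^V}\big)$, and the worst channel is unique up to relabeling (Proposition \ref{prop:2}). The threshold on $c$ is $n-1+\ln n+o(1)$.
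\item There is an error bound free of $n$, in terms of the row radii, the column radii and the spread of the row entropies. It is optimal over all alphabet sizes whenever the allowed column radius is at least the allowed row radius (Proposition \ref{prop:3}).
\item If all row and column radii are at most $1/(c+1)$, the exact threshold on $c$ is asymptotic to $\ln n/\ln\ln n$ (Proposition \ref{prop:4}).
\end{enumerate}
Sharpness always refers to a class of channels. An individual channel may have $C=U$ below the threshold of its class.

\section{Preliminaries}

\subsection{KKT Conditions and the Closed Form Expression}

A channel matrix is a nonnegative $n\times n$ matrix $A$, $n\ge2$, whose rows $A_1,\dots,A_n$ are probability mass vectors (pmfs). All logarithms are natural. We write $H(A_i)$ for the entropy of row $i$, and $H_{\max}(A)$, $H_{\min}(A)$ for the extreme row entropies. For a pmf $y$ and a nonnegative vector $z$, not necessarily normalized, let $D(y\|z)=\sum_jy_j\ln(y_j/z_j)$, with the usual conventions at zero. The binary entropy and binary divergence are $h(\cdot)$ and $d(\cdot\|\cdot)$.

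We use the Karush-Kuhn-Tucker (KKT) conditions in the form of \cite[Theorem 4.5.1]{gallager}. An input pmf $p$ with output $q=A^Tp$ is optimal if and only if, for some constant $C'$,
\begin{equation}\label{eq:kkt}
D(A_i\|q)\le C'\ \text{ for all } i,\quad\text{with equality whenever } p_i>0.
\end{equation}
In that case $C'=C$.

\begin{definition}
For an invertible channel matrix $A$, let $K_j=\sum_i(A^{-1})_{ji}H(A_i)$ be the inverse row entropies of \cite{nguyen}, with extreme values $K_{\max}$ and $K_{\min}$. Put
\begin{equation}
w_j=e^{-K_j},\qquad U=\ln\sum_{j=1}^nw_j,\qquad q^*=e^{-U}w,\qquad p^*=A^{-T}q^*.
\end{equation}
\end{definition}

The number $U$ is Muroga's expression, and it equals the upper bound in Main Result 1 of \cite{nguyen}. Part (a) of the next lemma is classical.

\begin{lemma}\label{lem:muroga}
Let $A$ be an invertible channel matrix and $q$ the output pmf of an optimal input.

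(a) For all $i$, $D(A_i\|w)=0$ and $D(A_i\|q^*)=U$. Moreover,
\begin{equation}\label{eq:proj}
U-C=\min_{p}D(A^Tp\|q^*)=D(q\|q^*),
\end{equation}
where $p$ ranges over pmfs. Thus $C\le U$. Equality holds if and only if $p^*\succeq0$, and then $p^*$ is the optimal input.

(b) The numbers $u_j=\ln(q_j/q^*_j)-(U-C)$ are finite and satisfy
\begin{equation}\label{eq:u}
(Au)_i=C-D(A_i\|q)\ge0,\qquad\sum_jq_j^*e^{u_j}=e^{C-U}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:muroga}.
\end{proof}

\subsection{Elementary Results on Diagonally Dominant Channels}

\begin{definition}
The row and column Gershgorin radii of $A$ are $R_i(A)=\sum_{j\ne i}A_{ij}$ and $R_j(A^T)=\sum_{i\ne j}A_{ij}$. The minimum Gershgorin ratio is $c_{\min}(A)=\min_iA_{ii}/R_i(A)$, where $1/0=\infty$.
\end{definition}

From now on $c>1$ is a parameter, and
\begin{equation}
\epsilon=\frac1{c+1}\in\Big(0,\frac12\Big),\qquad a=\frac1c=\frac{\epsilon}{1-\epsilon},\qquad V=\frac c{c-1}=\frac1{1-a},\qquad m=n-1.
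\end{equation}
The condition $c_{\min}(A)\ge c$ says that $R_i(A)\le\epsilon$ for all $i$. Such a matrix is invertible by Gershgorin's theorem.

\begin{definition}
For a channel matrix with $c_{\min}(A)>1$, the inflow ratio is
\begin{equation}
\rho(A)=\max_j\sum_{i\ne j}\frac{A_{ij}}{A_{ii}}\,\frac{w_i}{w_j}.
\end{equation}
For $0<t\le1/2$, put $\Psi(t,r)=0$ if $0\le r\le1$, and
\begin{equation}
\Psi(t,r)=t\ln r+\ln\Big(1-t+\frac tr\Big)\quad\text{if } r\ge1.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:psi}
The function $\Psi$ is continuous and nondecreasing in each argument, and it is strictly increasing in $r\ge1$. For $r\ge1$, $\theta=t/(1-t)$ and every real $M$,
\begin{align}
\Psi(t,r)&=d\Big(t\,\Big\|\,\frac{\theta}{r+\theta}\Big),\label{eq:psid}\\
e^{-\theta M}+\frac\theta re^M&\ge\Big(1+\frac\theta r\Big)e^{-\Psi(t,r)}.\label{eq:amgm}
\end{align}
\end{lemma}
\begin{proof}
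See Appendix \ref{app:psi}.
\end{proof}

\begin{lemma}\label{lem:block}
Let $B$ be a $k\times l$ stochastic matrix whose rows all have entropy $\alpha$. Let $B'$ be an $l\times k$ stochastic matrix whose rows all have entropy $\alpha'$. Then the channel
\begin{equation}\label{eq:block}
A=\begin{bmatrix}(1-\epsilon)I_k&\epsilon B\\ \epsilon B'&(1-\epsilon)I_l\end{bmatrix}
\end{equation}
satisfies $U-C\ge\Psi(\epsilon,r)$, where $r=\frac{k}{lc}\,e^{(\alpha'-\alpha)/(c-1)}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:block}.
\end{proof}

\begin{lemma}\label{lem:rows}
Let $c_{\min}(A)\ge c$, and put
\[
\theta_i=\frac{R_i(A)}{A_{ii}}\in[0,a],\qquad\eta=(1+a)h(\epsilon),\qquad x=K_{\max},\qquad v=e^{ax-\eta},\qquad S=\sum_jw_j-e^{-x}.
\]
Then
\begin{align}
w_i&\le v^{\theta_i/a}\quad\text{for all } i,\label{eq:wi}\\
x&\le\eta+a\ln S.\label{eq:xS}
\end{align}
If (\ref{eq:xS}) is an equality and $K_b=x$, then $A_{bb}=1-\epsilon$ and $A_{bi}=\epsilon w_i/S$ for all $i\ne b$.
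\end{lemma}
\begin{proof}
See Appendix \ref{app:rows}.
\end{proof}

\begin{lemma}\label{lem:num}
If $m\ge2$, then $h(\epsilon)-\dfrac{a^2\ln m}{1-a^2}<1-a$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:num}.
\end{proof}

\section{Main Results}

We begin by showing that the inflow ratio controls the error of the closed form expression.

\begin{proposition}[Main Result 1]\label{prop:1}
Let $A$ be a channel matrix with $c_{\min}(A)\ge c>1$. Then
\begin{equation}\label{eq:twosided}
U-\Psi(\epsilon,\rho(A))\le C\le U.
\end{equation}
In particular, $C=U$ if $\rho(A)\le1$.
\end{proposition}

\begin{proof}
The upper bound is in Lemma \ref{lem:muroga}. For the lower bound, let $r=\max\{1,\rho(A)\}$ and take $u$ from Lemma \ref{lem:muroga}(b). Let $\mathcal P=\{j:u_j>0\}$ and let $\mathcal N$ be its complement. The set $\mathcal N$ is nonempty because $\sum_jq_j^*e^{u_j}\le1$. Define
\[
Q=\sum_{i\in\mathcal N}q_i^*,\qquad f_j=\frac1Q\sum_{i\in\mathcal N}q_i^*\frac{A_{ij}}{A_{ii}}\quad(j\in\mathcal P),\qquad\theta=\sum_{j\in\mathcal P}f_j.
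\]
The definitions of $c_{\min}(A)$ and $\rho(A)$ give
\begin{equation}\label{eq:fj}
\theta\le a,\qquad Qf_j/r\le q_j^*\quad(j\in\mathcal P).
\end{equation}
Since $Au\succeq0$, every $i\in\mathcal N$ satisfies
\begin{equation}\label{eq:ui}
u_i\ge-\sum_{j\in\mathcal P}\frac{A_{ij}}{A_{ii}}u_j.
\end{equation}
If $\theta=0$, the right side of (\ref{eq:ui}) vanishes. Then $u\succeq0$, and (\ref{eq:u}) gives $C=U$.

Suppose that $\theta>0$, and let $M=\theta^{-1}\sum_{j\in\mathcal P}f_ju_j$. By (\ref{eq:ui}), the mean of $u$ over $\mathcal N$ with weights $q_i^*/Q$ is at least $-\theta M$. Jensen's inequality gives
\begin{equation}\label{eq:N}
\sum_{i\in\mathcal N}q_i^*(e^{u_i}-1)\ge Q(e^{-\theta M}-1).
\end{equation}
On $\mathcal P$ we have $e^{u_j}-1>0$. Thus (\ref{eq:fj}) and Jensen's inequality give
\begin{equation}\label{eq:P}
\sum_{j\in\mathcal P}q_j^*(e^{u_j}-1)\ge\frac Qr\sum_{j\in\mathcal P}f_j(e^{u_j}-1)\ge\frac{Q\theta}r(e^M-1).
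\end{equation}
Let $t=\theta/(1+\theta)$ and $\gamma=Q(1+\theta/r)$. By (\ref{eq:fj}), $t\le\epsilon$ and $\gamma\le1$. Adding (\ref{eq:N}) and (\ref{eq:P}), and using (\ref{eq:u}) and (\ref{eq:amgm}), we obtain
\[
e^{C-U}-1\ge\gamma\big(e^{-\Psi(t,r)}-1\big)\ge e^{-\Psi(t,r)}-1.
\]
Hence $U-C\le\Psi(t,r)\le\Psi(\epsilon,r)=\Psi(\epsilon,\rho(A))$.
\end{proof}

The case $\rho(A)<1$ also follows from a known positivity criterion for linear systems, due to Walters \cite{walters} (see also Kaykobad \cite{kaykobad}), applied to $A^Tp^*=q^*$. The definition of $\rho(A)$ is taken from that criterion. The new content of Proposition \ref{prop:1} is the bound for $\rho(A)>1$.

Proposition \ref{prop:1} contains Main Result 2 of \cite{nguyen}. There $A$ is strictly diagonally dominant, and $G=A^{-1}$ is assumed to satisfy $G_{jj}\ge\Gamma\sum_{k\ne j}|G_{kj}|$ for all $j$, with $\Gamma=me^{K_{\max}-K_{\min}}$. For $i\ne j$ this gives $A_{ij}G_{jj}=-\sum_{k\ne j}A_{ik}G_{kj}\le A_{ii}G_{jj}/\Gamma$. Hence $A_{ij}/A_{ii}\le1/\Gamma$ and $\rho(A)\le1$.

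The central result identifies the worst channel for each $n$ and $c$. It is the $n\times n$ matrix
\begin{equation}
E_{n,\epsilon}=\begin{bmatrix}(1-\epsilon)I_m&\epsilon\mathbf 1\\ \frac\epsilon m\mathbf 1^T&1-\epsilon\end{bmatrix}.
\end{equation}
Its first $m$ rows form an erasure channel, and its last input usually produces the erasure symbol. Related three-output examples with two erasure rows appear in \cite[Section III-B]{hayashi}.

\begin{proposition}[Main Result 2]\label{prop:2}
Let $n\ge3$, $c>1$ and $\rho_0=(n-1)^V/c$. Over all $n\times n$ channel matrices with $c_{\min}(A)\ge c$,
\begin{equation}\label{eq:main}
\max_A\,(U-C)=\Psi(\epsilon,\rho_0)=
\begin{cases}
0,&c^{1/V}\ge n-1,\\[1mm]
d\Big(\dfrac1{1+c}\,\Big\|\,\dfrac1{1+(n-1)^V}\Big)>0,&c^{1/V}<n-1.
\end{cases}
\end{equation}
In the second case, the only maximizer is $E_{n,\epsilon}$, up to a simultaneous permutation of rows and columns. In both cases, the supremum over positive matrices has the same value.
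\end{proposition}

\begin{proof}
The second equality in (\ref{eq:main}) follows from Lemma \ref{lem:psi}. The main step is to prove
\begin{equation}\label{eq:rho0}
\rho(A)\le\rho_0.
\end{equation}
We use the notation of Lemma \ref{lem:rows}. Define
\begin{equation}
x_0=h(\epsilon)+\frac{a\ln m}{1-a^2},\qquad v_0=e^{ax_0-\eta}=\exp\Big(-h(\epsilon)+\frac{a^2\ln m}{1-a^2}\Big).
\end{equation}
Substitution gives the two identities below, and Lemma \ref{lem:num} gives the inequality:
\begin{equation}\label{eq:ref}
x_0=\eta+a\ln(mv_0),\qquad\rho_0=mav_0e^{x_0},\qquad\ln(1/v_0)<1-a.
\end{equation}

\emph{Case 1: $x\le x_0$.} Here $v\le v_0$. Since $\ln v_0>-1$, the function $s\mapsto sv_0^s$ is strictly increasing on $[0,1]$. By (\ref{eq:wi}),
\begin{equation}\label{eq:c1a}
\theta_iw_i\le\theta_iv_0^{\theta_i/a}\le av_0.
\end{equation}
Therefore, for every $j$,
\begin{equation}\label{eq:c1b}
\sum_{i\ne j}\frac{A_{ij}}{A_{ii}}\frac{w_i}{w_j}\le e^{K_j}\sum_{i\ne j}\theta_iw_i\le e^{x_0}mav_0=\rho_0.
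\end{equation}

\emph{Case 2: $\xi=x-x_0>0$.} Now the smallest weight $e^{-x}$ is too small for the preceding argument. We show that this forces the sum of the other weights to be large, and that large weights have small $\theta_i$.

We have $v=v_0e^{a\xi}$. By (\ref{eq:xS}) and (\ref{eq:ref}), $\ln S\ge\ln(mv_0)+\xi/a=\ln(mv)+\xi(1-a^2)/a$. Hence
\begin{equation}\label{eq:surplus}
S-mv\ge mv\,\xi\,\frac{1-a^2}a>0.
\end{equation}
Since $S$ is a sum of $m$ weights, some $w_i$ exceeds $v$. By (\ref{eq:wi}) this is impossible if $v\ge1$. Thus $v_0<v<1$, and $L=\ln(1/v)$ satisfies $0<L<1-a$.

Put $\lambda=a^2/(1-a)$. We claim that
\begin{equation}\label{eq:line}
\theta_iw_i\le av-\lambda(w_i-v)\quad\text{for all } i.
\end{equation}
If $w_i\le v$, this follows from $\theta_i\le a$. If $w_i>v$, then
\begin{align}
\theta_iw_i&\le aw_i-\frac aL\,w_i\ln\frac{w_i}v\label{eq:l1}\\
&\le aw_i-\frac a{1-a}(w_i-v)\label{eq:l2}\\
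&=av-\lambda(w_i-v).\nonumber
\end{align}
Here (\ref{eq:l1}) is a rearrangement of $\ln w_i\le-L\theta_i/a$, which is (\ref{eq:wi}). Step (\ref{eq:l2}) uses $L<1-a$ and $w_i\ln(w_i/v)\ge w_i-v>0$. This proves the claim.

Fix $j$ and sum (\ref{eq:line}) over $i\ne j$. Since $\sum_{i\ne j}w_i=S-(w_j-e^{-x})$,
\begin{equation}\label{eq:sum}
\sum_{i\ne j}\theta_iw_i\le\big[mav-\lambda(S-mv)\big]+\lambda(w_j-e^{-x}).
\end{equation}
By (\ref{eq:surplus}) and (\ref{eq:ref}), the bracket is at most
\[
mav\big(1-(1+a)\xi\big)<mav\,e^{-(1+a)\xi}=mav_0e^{-\xi}=\rho_0e^{-x}.
\]
Also $w_j\ge e^{-x}$ and $\lambda=a^2V<a2^V\le\rho_0$. So the right side of (\ref{eq:sum}) is strictly smaller than $\rho_0w_j$. As $A_{ij}/A_{ii}\le\theta_i$ for $i\ne j$, we get $\rho(A)<\rho_0$ in Case 2.

This proves (\ref{eq:rho0}), and Proposition \ref{prop:1} yields $U-C\le\Psi(\epsilon,\rho_0)$.

\emph{Attainment.} The matrix $E_{n,\epsilon}$ has the form (\ref{eq:block}) with $k=m$, $l=1$, $\alpha=0$ and $\alpha'=\ln m$. For these values $r=m^{1+1/(c-1)}/c=\rho_0$. Lemma \ref{lem:block} shows that $E_{n,\epsilon}$ attains the bound.

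\emph{Uniqueness.} Let $\rho_0>1$ and $U-C=\Psi(\epsilon,\rho_0)$. Proposition \ref{prop:1} and the strict monotonicity of $\Psi$ force $\rho(A)=\rho_0$. So Case 1 applies, and (\ref{eq:c1b}) is an equality for some $j$. It follows that $K_j=x=x_0$ and that (\ref{eq:c1a}) is an equality for every $i\ne j$. Hence $A_{ij}/A_{ii}=\theta_i=a$ and $w_i=v_0$ for these $i$. In particular, $A_{ii}=1-\epsilon$ and $A_{ij}=\epsilon$. Now $S=mv_0$, so (\ref{eq:xS}) is an equality by (\ref{eq:ref}). Lemma \ref{lem:rows} gives $A_{jj}=1-\epsilon$ and $A_{ji}=\epsilon/m$ for $i\ne j$. Thus $A$ is a relabeling of $E_{n,\epsilon}$.

\emph{Positive matrices.} Let $T$ have diagonal entries $1-\epsilon$ and off-diagonal entries $\epsilon/m$. For $0<\zeta<1$, the matrix $(1-\zeta)E_{n,\epsilon}+\zeta T$ is positive and has ratio $c$. Both $U$ and $C$ are continuous on invertible channel matrices, so letting $\zeta\to0$ completes the proof.
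\end{proof}

The threshold has a simple approximate form.

\begin{corollary}\label{cor:1}
Let $n\ge3$ and $c_{\min}(A)\ge c>1$. If $c-\ln c\ge n-1$, then $C=U$. The exact threshold $c_n$, defined by $c_n^{1-1/c_n}=n-1$ and $c_n>1$, satisfies
\[
c_n<1+(n-1)^2\quad\text{for all } n\ge3,\qquad c_n=n-1+\ln n+o(1).
\]
\end{corollary}
\begin{proof}
The function $c^{1/V}=ce^{-(\ln c)/c}$ is increasing for $c>1$. At $c=1+m^2$ it exceeds $\sqrt c>m$, so $c_n<1+m^2$. From $1-y\le e^{-y}\le1-y+y^2/2$ for $y\ge0$,
\[
c-\ln c\le c^{1/V}\le c-\ln c+\frac{(\ln c)^2}{2c}.
\]
The left inequality gives the sufficient condition. Since $c_n\ge n-1$, the two inequalities give $c_n-\ln c_n=n-1+o(1)$. Hence $\ln c_n=\ln n+o(1)$, and the expansion follows.
\end{proof}

The channel $E_{n,\epsilon}$ has one heavy column and one row of larger entropy. Once these two features are bounded, the alphabet size drops out.

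\begin{proposition}[Main Result 3]\label{prop:3}
Let $0<\epsilon<1/2$, $\delta>0$ and $\Delta\ge0$. Let $A$ be a channel matrix of any size such that, for all $i$ and $j$,
\begin{equation}\label{eq:class}
R_i(A)\le\epsilon,\qquad R_j(A^T)\le\delta,\qquad H_{\max}(A)-H_{\min}(A)\le\Delta.
\end{equation}
Then $U-C\le\Psi(\epsilon,\rho_1)$, where $\rho_1=\frac{\delta}{1-\epsilon}e^{\Delta/(1-2\epsilon)}$. In particular, $C=U$ if
\begin{equation}\label{eq:free}
\Big(\frac{1-\epsilon}\delta\Big)^{1-2\epsilon}\ge e^{\Delta}.
\end{equation}
If $\delta\ge\epsilon$, then $\Psi(\epsilon,\rho_1)$ is the supremum of $U-C$ over the channels of all sizes that satisfy (\ref{eq:class}). In that case (\ref{eq:free}) is also necessary for $C=U$ to hold throughout this class.
\end{proposition}

\begin{proof}
Apply $H(A_i)=\sum_jA_{ij}K_j$ at an index where $K_i$ is largest and at one where it is smallest. This gives
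\[
H_{\max}(A)\ge(1-\epsilon)K_{\max}+\epsilon K_{\min},\qquad H_{\min}(A)\le(1-\epsilon)K_{\min}+\epsilon K_{\max}.
\]
Subtracting, $K_{\max}-K_{\min}\le\Delta/(1-2\epsilon)$. Hence $\rho(A)\le\rho_1$, and Proposition \ref{prop:1} gives the bound.

Now let $\delta\ge\epsilon$, and take positive integers $s,s'$ with $1\le s/s'\le\delta/\epsilon$. Write $J$ for an all-ones matrix. The $N\times N$ matrices $(1-\zeta)I+\zeta J/N$, $0\le\zeta\le1$, are doubly stochastic, and their common row entropy takes every value in $[0,\ln N]$. For $N$ large, we can therefore choose two of them, $F$ and $F'$, whose row entropies $\phi,\phi'$ satisfy $\phi'-\phi=\Delta/\epsilon-\ln(s/s')$. In (\ref{eq:block}) take the Kronecker products
\[
B=\frac1{s'}J_{s\times s'}\otimes F,\qquad B'=\frac1sJ_{s'\times s}\otimes F'.
\]
Then $k/l=s/s'$ and $\alpha'-\alpha=(\ln s+\phi')-(\ln s'+\phi)=\Delta/\epsilon$. The column radii of $A$ are $\epsilon s/s'$ and $\epsilon s'/s$. Its row entropies are $h(\epsilon)+\epsilon\alpha$ and $h(\epsilon)+\epsilon\alpha'$. So (\ref{eq:class}) holds, and Lemma \ref{lem:block} gives
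\[
U-C\ge\Psi\Big(\epsilon,\ \frac{\epsilon s/s'}{1-\epsilon}\,e^{\Delta/(1-2\epsilon)}\Big).
\]
Letting $s/s'$ tend to $\delta/\epsilon$ proves the last two claims.
\end{proof}

Finally, we drop the assumption on the entropies and bound rows and columns alike. This covers every doubly stochastic channel with $c_{\min}(A)\ge c$.

\begin{proposition}[Main Result 4]\label{prop:4}
(a) An invertible channel matrix has $C=U$ if
\begin{equation}\label{eq:local}
D\Big(A_j\,\Big\|\,\sum_{i\ne j}A_i\Big)\ge0\quad\text{for all } j.
\end{equation}
(b) Let $n\ge2$ and $c>1$. The equality $C=U$ holds for every $n\times n$ channel matrix whose row and column radii are all at most $\epsilon=1/(c+1)$ if and only if
\begin{equation}\label{eq:both}
c^c+1\ge(n-1)(c+1).
\end{equation}
\end{proposition}

\begin{proof}
(a) Suppose that $C<U$, and let $p$ be an optimal input with output $q$. By (\ref{eq:u}), $u\ne0$. Hence $Au\ne0$, and some $j$ has $D(A_j\|q)<C$. By (\ref{eq:kkt}), $p_j=0$.

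We use the known bound $p_i\le e^{-C}$; see, for example, \cite[Remark 2]{dytso}. It holds because $p_i>0$ implies $C=D(A_i\|q)\le D(A_i\|p_iA_i)=-\ln p_i$. It gives $e^Cq\preceq\sum_{i\ne j}A_i$, and therefore
\[
D\Big(A_j\,\Big\|\,\sum_{i\ne j}A_i\Big)\le D(A_j\|q)-C<0.
\]
So (\ref{eq:local}) fails.

(b) Direct calculation gives
\begin{equation}\label{eq:calc}
d\Big(1-\epsilon\,\Big\|\,\frac\epsilon m\Big)-\ln m=(1-\epsilon)\ln c+\epsilon\ln\frac\epsilon{m-\epsilon}=\epsilon\ln\frac{c^c}{m(c+1)-1}.
\end{equation}
This is nonnegative exactly when (\ref{eq:both}) holds. The pmf $m^{-1}\sum_{i\ne j}A_i$ gives mass at most $\epsilon/m$ to output $j$, while $A_j$ gives it at least $1-\epsilon$. By data processing, the left side of (\ref{eq:local}) is at least (\ref{eq:calc}). Part (a) now proves sufficiency.

Suppose that (\ref{eq:both}) fails. Then $m\ge2$, because $c^c>c$. With $\mathbf e_i$ denoting unit vectors, let
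\[
A_1=(1-\epsilon)\mathbf e_1+\epsilon\mathbf e_n,\qquad A_i=\mathbf e_i\quad(2\le i\le m),\qquad z=A_1+\dots+A_m.
\]
Complete the matrix by $A_{nn}=1-\epsilon$ and $A_{ni}=\epsilon z_i/(m-\epsilon)$ for $i\le m$. All radii are at most $\epsilon$, since $z_i\le1\le m-\epsilon$.

The uniform input on $\{1,\dots,m\}$ has output $q=z/m$. The first $m$ rows have disjoint supports, so $D(A_i\|q)=\ln m$ for $i\le m$. By (\ref{eq:calc}), $D(A_n\|q)=d(1-\epsilon\|\epsilon/m)<\ln m$. Thus this input is optimal by (\ref{eq:kkt}). The $n$ divergences are not all equal, so $q\ne q^*$, and (\ref{eq:proj}) gives $C<U$.
\end{proof}

For $n=2$, (\ref{eq:local}) always holds. This recovers the classical fact that the formula is exact for all invertible binary channels. For $n\ge3$, the function $(c^c+1)/(c+1)$ is increasing for $c>1$, so (\ref{eq:both}) reads $c\ge\tilde c_n$ for a unique $\tilde c_n>1$. Taking logarithms gives $\tilde c_n\ln\tilde c_n\sim\ln n$, and hence $\tilde c_n\sim\ln n/\ln\ln n$.

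\section{Examples and Numerical Results}

\subsection{Example 1: Thresholds as Functions of the Alphabet Size}

The table compares the two exact thresholds, rounded to two decimals, with the value $1+(n-1)^2$ below which (\ref{eq:old}) cannot hold.
\begin{center}
\begin{tabular}{l|ccccc}
$n$&3&4&8&16&256\\\hline
$1+(n-1)^2$&5&10&50&226&65026\\
$c_n$ (rows)&2.89&4.22&8.94&17.65&260.50\\
$\tilde c_n$ (rows and columns)&2.17&2.48&3&3.41&4.70
\end{tabular}
\end{center}

\subsection{Example 2: The Worst Ternary Channel}

Take $n=3$ and $c=2$, so that $\rho_0=2$ and
\[
E_{3,1/3}=\begin{bmatrix}2/3&0&1/3\\0&2/3&1/3\\1/6&1/6&2/3\end{bmatrix}.
\]
Here $w=(2/3,2/3,1/3)$ and $U=\ln(5/3)$. The input $(1/2,1/2,0)$ satisfies (\ref{eq:kkt}) with $C=\frac23\ln2$. The error is $\frac13\ln2+\ln\frac56=\Psi(1/3,2)\approx0.0487$ nats. By Proposition \ref{prop:2}, no ternary channel with diagonal entries at least $2/3$ has a larger error.

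\subsection{Example 3: Channels with Nearest-Neighbor Errors}

Let $A$ be tridiagonal, with arbitrary symbol error probabilities of at most $\epsilon$. Then (\ref{eq:class}) holds with $\delta=2\epsilon$ and $\Delta=h(\epsilon)+\epsilon\ln2$. At $\epsilon=0.17$,
\[
(1-2\epsilon)\ln\frac{1-\epsilon}{2\epsilon}>0.58>\Delta.
\]
So every tridiagonal channel with error probabilities at most $0.17$ has $C=U$, whatever its size. Condition (\ref{eq:old}) would require error probabilities of at most $1/((n-1)^2+2)$.

\section{Conclusion}

For every $n\ge3$ and $c>1$, we found the largest error of Muroga's expression over $n\times n$ channels with minimum Gershgorin ratio at least $c$. The error vanishes exactly when $c^{1-1/c}\ge n-1$, so the required ratio grows linearly in $n$. When the column radii obey the same bound as the row radii, the required ratio is asymptotic to $\ln n/\ln\ln n$. Bounds on the radii and on the spread of the row entropies together give a condition that does not involve $n$.

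\appendix

\subsection{Proof of Lemma \ref{lem:muroga}}\label{app:muroga}

By the definition of $K$, $D(A_i\|w)=-H(A_i)+(AK)_i=0$. Hence $D(A_i\|q^*)=U$. For any input pmf $p$, the mutual information equals
\[
\sum_ip_iD(A_i\|q^*)-D(A^Tp\|q^*)=U-D(A^Tp\|q^*).
\]
Maximizing over $p$ gives (\ref{eq:proj}). The minimum in (\ref{eq:proj}) is zero exactly when $p^*$ is a pmf. The entries of $p^*$ sum to one because $A^{-1}\mathbf 1=\mathbf 1$. This proves (a).

No column of $A$ vanishes, and every $D(A_i\|q)$ is finite by (\ref{eq:kkt}). So $q$ is positive and $u$ is finite. Moreover,
\[
(Au)_i=D(A_i\|q^*)-D(A_i\|q)-(U-C)=C-D(A_i\|q)\ge0.
\]
Summing $q_j^*e^{u_j}=e^{C-U}q_j$ over $j$ completes (b).

\subsection{Proof of Lemma \ref{lem:psi}}\label{app:psi}

Continuity is clear. For $r>1$ and $0<t\le1/2$,
\[
\frac{\partial\Psi}{\partial r}=\frac tr\Big(1-\frac1{r(1-t)+t}\Big)>0,\qquad
\frac{\partial\Psi}{\partial t}=\ln r-\frac{r-1}{r(1-t)+t}\ge\ln r-\frac{2(r-1)}{r+1}\ge0.
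\]
The last expression vanishes at $r=1$ and has derivative $(r-1)^2/(r(r+1)^2)$, which justifies the last inequality.

Let $Z=1-t+t/r$. Then $\theta/(r+\theta)=t/(rZ)$, and its complement is $(1-t)/Z$. The divergence in (\ref{eq:psid}) is therefore $t\ln(rZ)+(1-t)\ln Z=\Psi(t,r)$.

Since $(1-t)\theta=t$, the weighted inequality of arithmetic and geometric means gives
\[
(1-t)e^{-\theta M}+t\,\frac{e^M}r\ge r^{-t}=Ze^{-\Psi(t,r)}.
\]
Dividing by $1-t$ gives (\ref{eq:amgm}).

\subsection{Proof of Lemma \ref{lem:block}}\label{app:block}

We may assume $r>1$. The row entropies in the two blocks are $h(\epsilon)+\epsilon\alpha$ and $h(\epsilon)+\epsilon\alpha'$. Let $(\kappa,\kappa')$ solve
\[
(1-\epsilon)\kappa+\epsilon\kappa'=h(\epsilon)+\epsilon\alpha,\qquad\epsilon\kappa+(1-\epsilon)\kappa'=h(\epsilon)+\epsilon\alpha'.
\]
Since $A$ is invertible, $K$ equals $\kappa$ on the first block and $\kappa'$ on the second. Subtracting the equations gives $\kappa'-\kappa=(\alpha'-\alpha)/(c-1)$. The mass $\tau$ that $q^*$ gives to the second block thus satisfies
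\[
\frac\tau{1-\tau}=\frac lke^{\kappa-\kappa'}=\frac ar,
\]
so $\tau=a/(r+a)<\epsilon$. Every row of $A$ gives mass at least $\epsilon$ to the second block, and so does every output pmf. By (\ref{eq:proj}), data processing and (\ref{eq:psid}), $U-C\ge d(\epsilon\|\tau)=\Psi(\epsilon,r)$.

\subsection{Proof of Lemma \ref{lem:rows}}\label{app:rows}

Let $g(\theta)=(1+\theta)\ln(1+\theta)-\theta\ln\theta$. If $\theta=t/(1-t)$, then $g(\theta)=h(t)/(1-t)$. In particular, $g(0)=0$ and $g(a)=\eta$. The derivative $g'(\theta)=\ln(1+1/\theta)$ is decreasing, so $g$ is concave and $g(\theta)\ge\theta\eta/a$ on $[0,a]$.

Write $t_i=R_i(A)$. Then
\[
h(t_i)\le H(A_i)=(AK)_i\le(1-t_i)K_i+t_ix.
\]
Dividing by $1-t_i$ gives $-K_i\le\theta_ix-g(\theta_i)\le(\theta_i/a)(ax-\eta)$. This is (\ref{eq:wi}).

Now let $K_b=x$, so that $S=\sum_{i\ne b}w_i$. Lemma \ref{lem:muroga}(a) and the log-sum inequality give
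\[
0=D(A_b\|w)\ge(1-t_b)\ln\frac{1-t_b}{e^{-x}}+t_b\ln\frac{t_b}S.
\]
Equivalently, $x\le g(\theta_b)+\theta_b\ln S$. The weight $w_b$ is the smallest one, and the weights sum to $e^U\ge e^C\ge1$. Hence $S\ge1/2$. The function $g(\theta)+\theta\ln S$ therefore has derivative $\ln(S(1+1/\theta))>0$ on $(0,a]$. Replacing $\theta_b$ by $a$ gives (\ref{eq:xS}).

Equality in (\ref{eq:xS}) requires $\theta_b=a$, that is, $t_b=\epsilon$. It also requires equality in the log-sum inequality, so $A_{bi}$ is proportional to $w_i$ for $i\ne b$. Thus $A_{bi}=\epsilon w_i/S$.

\subsection{Proof of Lemma \ref{lem:num}}\label{app:num}

Since $h(\epsilon)\le\ln2\le\ln m$, the left side is at most $(1-2a^2)(\ln2)/(1-a^2)$. If $1-2a^2\le0$, we are done. Otherwise, because $\ln2<7/10$, it suffices to note that
\[
(1-a)(1-a^2)-\frac7{10}(1-2a^2)=\Big(a-\frac12\Big)^2(a+1)+\frac{8a^2-5a+1}{20}>0.
\]
The quadratic $8a^2-5a+1$ is positive because its discriminant is $-7$.

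\end{document}
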